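# Uniform Convergence of $E$-Integrals over Classes of Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theorems of Wang and Yu for $E$-integrals condition on one index set at a time. We study how far they can be made uniform over a class of index sets. Under arbitrary joint laws, dominated convergence is uniform exactly when the class has finite width. For independent random objects we prove a dichotomy governed by a smaller parameter, the breadth, which is the size of the largest leave-one-out pattern in the class. If the breadth is infinite, uniform dominated convergence fails, and the best $L^p$ maximal inequality for $n$ members has the trivial order $n^{1/p}$. If the breadth is finite, the constant is $n^{o(1)}$ for every $p>1$. Consequently, finite breadth characterizes uniform dominated convergence at polynomial rates. Whether the factor $n^{o(1)}$ can be replaced by a constant is left open.

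## 1. Introduction

An analyst of high-dimensional co-occurrence data seldom conditions on a single set of variables. Many adjustment sets, spatial regions or paths in a network are tried, and the reported one is often chosen after the data are seen. A statement about each index set separately does not cover this practice. One needs to control all the conditional expectations in the class at once.

Wang and Yu [14] develop conditional probability of co-occurrence and $E$-integrals with such classes as their motivation. They prove monotone convergence, Fatou's lemma, dominated convergence and Jensen's inequality for a fixed conditioning set (their Theorems 6.8–6.10 and 6.14). We ask for which classes a supremum over the conditioning set can be inserted.

Doob's inequality [5] handles a chain of index sets. For independent objects, Cairoli's argument [2] handles intersections of members of $d$ chains, with constant $(p/(p-1))^d$. Lyons [11] proved a related capacity estimate for the paths of a tree. In the other direction, Dieudonné [3] showed that almost everywhere convergence can fail along all finite subsets of an independent sequence, and Dubins and Pitman [6, 7] studied non-nested $\sigma$-fields. Covering conditions for a given directed filtration are treated in [9]. They are conditions on the events of the filtration, whereas we seek a condition on the index sets alone.

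*Contributions.* We give lower bounds from two configurations: antichains for arbitrary laws, and leave-one-out patterns for independent objects. The result for arbitrary laws combines classical tools and serves as a baseline. The main result is that, under independence, leave-one-out patterns are the only source of polynomial growth. If $n$ index sets contain no such pattern of size $b+1$, then
$$\Big\|\max_I|E(Y\mid X_I)|\Big\|_p\le C_{b,p}\exp\Big(2(b^2+14b)(\log n)^{1-3^{-b}}\Big)\|Y\|_p .$$
The sets may have any size, and no order or tree structure is assumed. The result covers classes that need a polynomial number of chains in Cairoli's argument. Unlike that argument, it cannot be derived from commutation of the conditional expectations alone.

*Outline.* Section 2 defines width and breadth and treats arbitrary laws. Section 3 gives the lower bounds under independence. Section 4 states the maximal inequality and the dichotomy. Section 5 applies them to convergence and to probabilities of co-occurrence. Appendix A contains three lemmas, and Appendix B proves the theorems and corollaries.

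## 2. Classes of Index Sets under Arbitrary Laws

### 2.1. Notation

Let $X_i$, $i\in\Lambda$, be random objects on $(\Omega,\mathscr F,P)$ with values in arbitrary measurable spaces. For $I\subset\Lambda$, write $X_I=(X_i:i\in I)$ and $I^c=\Lambda\setminus I$. For integrable $Y$, put
$$E_IY=E(Y\mid X_I).$$
This is the $E$-integral of $Y$ given $X_I$, read as a random variable on $\Omega$. As in [14], $P[A,B]=P(A\cap B)$. If the $X_i$ are independent, then
$$E_IE_J=E_{I\cap J}\qquad\text{for all } I,J\subset\Lambda. \tag{2.1}$$

A *class* is a nonempty, at most countable family $\mathcal A$ of subsets of $\Lambda$. Its maximal operator is
$$M_{\mathcal A}Y=\sup_{I\in\mathcal A}|E_IY|.$$
Throughout, $1<p<\infty$, and inequalities between random variables hold almost everywhere.

### 2.2. Definitions and Theorems

**Definition 2.1.** Let $C_p^*(\mathcal A)$ be the least $C\le\infty$ such that $\|M_{\mathcal A}Y\|_p\le C\|Y\|_p$ for all families $(X_i)$ and all $Y$. Let $C_p(\mathcal A)$ be the least such constant for independent families.

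**Comment 2.1.** Jensen's inequality, applied to each member, gives the trivial bound
$$C_p(\mathcal A)\le C_p^*(\mathcal A)\le|\mathcal A|^{1/p}.$$

**Definition 2.2.** The *width* $w(\mathcal A)$ is the supremum of the sizes of the antichains of $\mathcal A$ under inclusion. A *leave-one-out pattern* of size $r$ consists of $I_1,\dots,I_r\in\mathcal A$ and $i_1,\dots,i_r\in\Lambda$ such that
$$i_s\in I_t\iff s\ne t .$$
The *breadth* $b(\mathcal A)$ is the supremum of the sizes of these patterns.

**Comment 2.2.** (i) The name comes from lattice theory [1]. Always $b(\mathcal A)\le w(\mathcal A)$. The breadth is zero only for $\mathcal A=\{\Lambda\}$.

(ii) Intersections of members of $d$ chains form a class of breadth at most $d$. Affine subspaces of a $d$-dimensional space form a class of breadth at most $d+1$. If distinct members share at most one index, the breadth is at most $3$.

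(iii) Rational half-planes in $\mathbb Z^2$ have infinite breadth, as the points $(s,s^2)$ show.

**Theorem 2.1.** *For every class $\mathcal A$ of width $w$,*
$$\tfrac12(w+1)^{1/p}\le C_p^*(\mathcal A)\le\tfrac{p}{p-1}\,w^{1/p}.$$
*Moreover, $w<\infty$ if and only if the following holds for every family $(X_i)$: whenever $Y_n\to Y$ a.e. and $\sup_n|Y_n|$ is integrable,*
$$\sup_{I\in\mathcal A}|E_IY_n-E_IY|\to0\quad\text{a.e.}$$

Thus, in the generality of [14], dominated convergence is uniform only over finite unions of chains.

## 3. Lower Bounds for Independent Random Objects

**Theorem 3.1.** *For every class, $C_p(\mathcal A)\ge\frac12(b(\mathcal A)+1)^{1/p}$.*

*If $b(\mathcal A)=\infty$, there are independent objects and events $B_d$, $d\ge1$, such that $B_d$ depends on fewer than $2^d$ objects and*
$$P(B_d)=2^{-d},\qquad M_{\mathcal A}\mathbf 1_{B_d}\ge\tfrac12\quad\text{a.e.}$$
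*In particular $\mathbf 1_{B_d}\to0$ a.e., and dominated convergence is not uniform over $\mathcal A$.*

The next example shows that any converse needs more than pairwise independence and commutation. It is the point-mass example for finite-field Nikodym maximal functions; compare [8].

**Theorem 3.2.** *For each prime power $s$ there are a class $\mathcal A$ with $s^2+s+1$ members and breadth at most $3$, and pairwise independent objects, with the following properties. The identity (2.1) holds for all $I,J\in\mathcal A$, and some $Y\ne0$ satisfies*
$$\|M_{\mathcal A}Y\|_p\ge s^{3/p-1}\|Y\|_p .$$

## 4. The Maximal Inequality for Classes of Finite Breadth

We first state the estimate in dual form. Put $c_b=b^2+14b$.

**Theorem 4.1.** *Let the $X_i$ be independent. Let $b\ge0$ and $k\ge2$ be integers, and let $L\ge k^{3^b}$. Suppose that $|\mathcal A|\le e^L$ and $b(\mathcal A)\le b$. If $g_I\ge0$ are random variables with $g=\sum_{I\in\mathcal A}g_I\le1$, then*
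$$E\Big(\sum_{I\in\mathcal A}E_Ig_I-e^{c_bL/k}\Big)_+\le e^{-kL}\,Eg .$$

**Comment 4.1.** Suppose that one observes $X_\Lambda$, selects $I$ with probability $g_I$, and redraws the objects outside $I$. Then $\sum_IE_Ig_I$ is the density of the resulting law with respect to the original one. The theorem says that, for fixed breadth, such a selection cannot make a polynomially rare event likely.

**Theorem 4.2.** *For $b\ge1$ and $p>1$ there is a constant $C_{b,p}$ such that every class with $n$ members and breadth at most $b$ satisfies*
$$C_p(\mathcal A)\le C_{b,p}\exp\Big(2c_b(\log n)^{1-3^{-b}}\Big).$$

Theorems 3.1 and 4.2 give the dichotomy.

**Corollary 4.1.** *Let $C_p(\mathcal A,n)$ be the supremum of $C_p(\mathcal B)$ over subclasses $\mathcal B\subset\mathcal A$ with at most $n$ members.*

1. *If $b(\mathcal A)=\infty$, then $\frac12n^{1/p}\le C_p(\mathcal A,n)\le n^{1/p}$ for all $n$.*
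2. *If $b(\mathcal A)<\infty$, then $C_p(\mathcal A,n)=n^{o(1)}$.*

**Comment 4.2.** (i) Cairoli's argument does not give Theorem 4.2, even for $b=3$. Choose a subset of each line of a projective plane with $n$ points. This gives at least $2^{n^{3/2}}$ labelled families, all of breadth at most $3$. At most $(n!\,(n+1)^n)^d$ labelled families arise as intersections from $d$ chains. So some of them need $d$ of order at least $\sqrt n/\log n$.

(ii) Breadth of order $\log n$ already allows polynomial growth. Take $b$ fair bits, all $n=2^b$ index sets, and the indicator $Y$ that every bit is zero. Then $\|M_{\mathcal A}Y\|_p^p=(1+2^{-p})^b\|Y\|_p^p$.

(iii) We do not know whether $C_p(\mathcal A)$ is bounded in terms of $b$ and $p$ alone. We also do not know whether finite breadth gives uniform dominated convergence with no assumption on the rate.

## 5. Uniform Convergence and Probability of Co-occurrence

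For polynomial rates the answer is complete.

**Theorem 5.1.** *For a class $\mathcal A$, the following are equivalent.*

1. *The breadth of $\mathcal A$ is finite.*
2. *Let the $X_i$ be independent, and let $(Y_m)$ be uniformly bounded, with $Y_m$ a function of at most $m$ objects. If $E|Y_m|=O(m^{-\varepsilon})$ for some $\varepsilon>0$, then $\sup_{I\in\mathcal A}|E_IY_m|\to0$ in probability.*

The same estimate gives a martingale convergence theorem that is uniform over an infinite class. Write $[m]=\{1,\dots,m\}$.

**Corollary 5.1.** *Let $X_1,X_2,\dots$ be independent and $b(\mathcal A)<\infty$. If $Y\in L^2$ and $\|Y-E_{[m]}Y\|_2=O(m^{-\varepsilon})$ for some $\varepsilon>0$, then*
$$\sup_{I\in\mathcal A}\big|E_IY-E_{I\cap[2^d]}Y\big|\to0\quad\text{a.e. as } d\to\infty .$$

Finally, co-occurrences in pairs determine the probability that at least one configuration occurs, up to a factor $n^{o(1)}$. For percolation on a tree, Lyons [11] obtained the factor $2$.

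**Corollary 5.2.** *Let finitely many independent discrete objects be given, and let $\mathcal A$ have $n$ members and breadth at most $b$. Let $Q_s=\{X_{I_s}=x_s\}$ be finitely many events of positive probability, where $I_s\in\mathcal A$ and repetitions of $I_s$ are allowed. Put*
$$\Gamma=\sup_{w\ge0,\ w\neq0}\frac{\big(\sum_sw_sP[Q_s]\big)^2}{\sum_{s,t}w_sw_tP[Q_s,Q_t]} .$$
*Then*
$$\Gamma\le P\Big(\bigcup_sQ_s\Big)\le C_2(\mathcal A)^2\,\Gamma,$$
*and $C_2(\mathcal A)^2\le n^{o(1)}$ for fixed $b$.*

## Appendix A. Lemmas

In this appendix the $X_i$ are independent. Say that a finite class has *property $(T,\varepsilon)$*, where $T\ge1$, if
$$E\Big(\sum_IE_Ig_I-T\Big)_+\le\varepsilon\,Eg$$
whenever $g_I\ge0$ and $g=\sum_Ig_I\le1$. The inequality then also holds for lists of members with repetitions, since the corresponding functions can be added.

The first lemma is the usual composition argument for approximate bounds on a likelihood ratio, familiar from differential privacy.

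**Lemma A.1.** *If $\mathcal A_1$ has property $(T_1,\varepsilon_1)$ and $\mathcal A_2$ has property $(T_2,\varepsilon_2)$, then $\{I\cap J:I\in\mathcal A_1,\ J\in\mathcal A_2\}$ has property $(T_1T_2,\varepsilon_1+\varepsilon_2)$.*

*Proof.* List the intersections as $I_s\cap J_s$, with functions $g_s$. Put
$$h_s=E_{I_s}g_s,\qquad N=\sum_sh_s,\qquad \theta=\min(1,T_1/N),\qquad g'_s=\theta h_s/T_1 .$$
The sum of the $g'_s$ is at most $1$ and has mean at most $Eg/T_1$. By (2.1),
$$\sum_sE_{I_s\cap J_s}g_s=T_1\sum_sE_{J_s}g'_s+\sum_sE_{J_s}\big((1-\theta)h_s\big).$$
The expected excess of the first term over $T_1T_2$ is at most $\varepsilon_2Eg$. The second term is nonnegative and has mean $E(N-T_1)_+\le\varepsilon_1Eg$. ∎

The Sauer–Shelah lemma [12, 13] states that a family of subsets of an $m$-element set which shatters no set of size $b+1$ has at most $\sum_{j\le b}\binom mj\le(m+1)^b$ members.

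**Lemma A.2.** *Let $b(\mathcal A)\le b$.*

1. *If $J\in\mathcal A$ and $a\notin J$, then $\{I\cup J^c:I\in\mathcal A,\ a\in I\}$ has breadth at most $b-1$.*
2. *The class $\mathcal A$ has at most $(m+1)^b$ traces on any $m$ indices.*
3. *If $|\mathcal A|=n$, the sets $\{I\in\mathcal A:i\in I\}$, $i\in\Lambda$, take at most $(n+1)^b$ values.*

*Proof.* Suppose that the pairs $(I_s\cup J^c,i_s)$, $s\le r$, form a leave-one-out pattern. Every $i_s$ lies in $J$, so the pairs $(I_s,i_s)$ also form one. Adding $(J,a)$ gives a pattern of size $r+1$ in $\mathcal A$. This proves part 1.

A shattered set of size $b+1$, in the class or in its dual, gives a leave-one-out pattern of that size. Parts 2 and 3 therefore follow from the Sauer–Shelah lemma. ∎

The next lemma bounds a sum by its subsums through single indices. This strategy comes from the polynomial concentration method of Kim and Vu [10]. Here a concavity argument removes the dependence on the degree.

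**Lemma A.3.** *Let $\Lambda$ be finite, let $\mathcal L$ have at most $n$ members, and put $K=\bigcap_{I\in\mathcal L}I$. Let $h_I\ge0$ be a bounded function of $X_I$, and put*
$$N=\sum_{I\in\mathcal L}h_I,\qquad N^a=\sum_{I\in\mathcal L,\ a\in I}h_I .$$
*For every $q\ge4$,*
$$EN^q\le n^2\Big(E(E_KN)^q+(1+q^2)^{2(q-1)}\sum_{a\notin K}E(N^a)^q\Big).$$

*Proof.* Put $\alpha=1-1/q$ and $r=q/\alpha$, so that $r\le2(q-1)$. On nonnegative vectors with at most $n$ entries, $|u|_\alpha=(\sum u_I^\alpha)^{1/\alpha}$ is concave. Since $q(1/\alpha-1)\le2$,
$$\Big(\sum u_I\Big)^q\le|u|_\alpha^q\le n^2\Big(\sum u_I\Big)^q. \tag{A.1}$$

List the indices outside $K$ as $a_1,\dots,a_m$, and put
$$S_t=K\cup\{a_1,\dots,a_t\},\qquad h_I^t=E_{S_t}h_I,\qquad Z_t=\sum_I(h_I^t)^\alpha .$$
Fix $t\ge1$. If $a_t\notin I$, then $h_I^t=h_I^{t-1}$ by (2.1). Hence
$$Z_t=v+z^\alpha,\qquad Z_{t-1}=v+\bar z^{\,\alpha},$$
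where $v$ is a function of $X_{S_{t-1}}$ and
$$z=\big|(h_I^t)_{I\ni a_t}\big|_\alpha,\qquad \bar z=\big|(h_I^{t-1})_{I\ni a_t}\big|_\alpha .$$
By concavity, $E_{S_{t-1}}z\le\bar z$.

For fixed $v\ge0$, the function $\psi(x)=(v+x^\alpha)^r$ satisfies
$$\psi''(x)=q\,(v+x^\alpha)^{r-2}x^{\alpha-2}\big((q-1)x^\alpha-v/q\big),\qquad x>0 .$$
Define $x_0$ by $x_0^\alpha=v/q^2$. Then $\tilde\psi(x)=\psi(\min(x,x_0))$ is concave and nondecreasing. For $x>x_0$ we have $v<q^2x^\alpha$. Hence, for all $x\geq 0$,
$$\tilde\psi(x)\le\psi(x)\le\tilde\psi(x)+(1+q^2)^rx^q .$$
Conditional Jensen's inequality now gives
$$EZ_t^r\le EZ_{t-1}^r+(1+q^2)^rEz^q .$$
By (A.1) and Jensen's inequality, $Ez^q\le n^2E(N^{a_t})^q$. Sum over $t$, and use $N^q\le Z_m^r$ and $Z_0^r\le n^2(E_KN)^q$, which also follow from (A.1). ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 2.1

Suppose that $w<\infty$. Dilworth's theorem [4] partitions $\mathcal A$ into $w$ chains. Doob's inequalities on each chain give the upper bound for $C_p^*$, and also
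$$P(M_{\mathcal A}Z>\lambda)\le wE|Z|/\lambda .$$
For a dominated sequence $Y_n\to Y$, put $Z_n=\sup_{j\ge n}|Y_j-Y|$. Then $EZ_n\to0$, so the decreasing sequence $M_{\mathcal A}Z_n$ tends to zero a.e. It dominates $M_{\mathcal A}(Y_n-Y)$.

For the lower bound we realize the daisy example of Dubins and Pitman [6] on an antichain $I_1,\dots,I_r$. Let $U$ be uniform on $\{0,\dots,r\}$. Put $X_i=1$ if $U\ne0$ and $i\notin I_U$, and put $X_i=0$ otherwise. Then $X_{I_s}=0$ exactly when $U\in\{0,s\}$. The event $B=\{U=0\}$ has probability $1/(r+1)$ and satisfies $M_{\mathcal A}\mathbf 1_B\ge\frac12$ everywhere. This proves the lower bound.

If $w=\infty$, take independent copies of this construction with $r=2^d-1$, $d\ge1$. Let $X_i$ record its values in all the copies. The resulting indicators $\mathbf 1_{B_d}$ tend to zero a.e. by the Borel–Cantelli lemma, while $M_{\mathcal A}\mathbf 1_{B_d}\ge\frac12$. ∎

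### B.2. Proof of Theorem 3.1

Take a leave-one-out pattern of size $r$. Put independent fair bits at its indices and constants elsewhere. Let $B$ be the event that all bits vanish. Then $M_{\mathcal A}\mathbf 1_B\ge\frac12$ on the $r+1$ configurations with at most one nonzero bit. This proves the bound on $C_p$.

For $r=2^d-1$ we use the Hamming code. Label the pattern by the nonzero vectors $v\in\mathbb F_2^d$, and put
$$\sigma=\sum_vX_{i_v}v,\qquad B_d=\{\sigma=0\}.$$
Then $P(B_d)=2^{-d}$, and $E_{I_v}\mathbf 1_{B_d}=\frac12$ whenever $\sigma\in\{0,v\}$. These events cover the sample space. Combine independent copies for all $d$ as in B.1. The resulting objects are still independent. ∎

### B.3. Proof of Theorem 3.2

Let $\Lambda$ be the projective plane over $\mathbb F_s$, with a chosen vector representing each point. Let $\mathcal A$ be its class of lines. Take $U$ uniform on $\mathbb F_s^3$ and put $X_i=\langle i,U\rangle$. These objects are pairwise independent.

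For a line or point $I$, the operator $E_I$ averages over cosets of $I^\perp$. For lines $I,J$ we have $I^\perp+J^\perp=(I\cap J)^\perp$, which gives (2.1). The subspaces $I^\perp$, $I\in\mathcal A$, have $s$ elements and cover $\mathbb F_s^3$. Hence $Y=\mathbf 1_{\{U=0\}}$ satisfies $M_{\mathcal A}Y=1/s$ and $\|Y\|_p=s^{-3/p}$. ∎

### B.4. Proof of Theorem 4.1

We use induction on $b$. If $b=0$, then $\mathcal A=\{\Lambda\}$, and the sum is at most $1=e^{c_0L/k}$.

Let $b\ge1$, and put
$$q=k^2+1,\qquad D=e^{L/k},\qquad T=e^{c_{b-1}L/k}.$$
Merge the indices that belong to exactly the same members. This preserves independence and breadth. By Lemma A.2 we may therefore assume that $|\Lambda|\le e^{2bL}$.

Since $L\ge(k^3)^{3^{b-1}}$, the induction hypothesis applies with $k^3$ in place of $k$. Together with Lemma A.1, it gives the following statement.

> $(*)$ Take $k^2$ classes, each of breadth at most $b-1$ and size at most $e^L$. The class of intersections of one member from each has property $(T,\,k^2e^{-k^3L})$.

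Put $h_I=E_Ig_I\in[0,1]$. For $\mathcal B\subset\mathcal A$, write
$$N_{\mathcal B}=\sum_{I\in\mathcal B}h_I,\qquad \mu(\mathcal B)=EN_{\mathcal B}=\sum_{I\in\mathcal B}Eg_I .$$
For $0\le j\le k$, let $\kappa_j\ge1$ be the least number such that
$$EN_{\mathcal B}^q\le\kappa_j^{q-1}\mu(\mathcal B)\qquad\text{whenever } |\mathcal B|\le D^j .$$
Clearly $\kappa_0=1$. We shall prove that
$$\kappa_j\le R\,\kappa_{j-1}+2qDT,\qquad R=q^2(1+q^2)^2\big(2e^{(2b+2)L}\big)^{1/(q-1)}. \tag{B.1}$$

Fix $j\ge1$ and $\mathcal B$ with $|\mathcal B|\le D^j$ and $\mu=\mu(\mathcal B)>0$. Write $N=N_{\mathcal B}$, and define $x$ by $EN^q=x^{q-1}\mu$. We may assume that $x\ge1$.

**Step 1: a decision tree.** Start with the root $\mathcal B$. Split a node whenever some index $a$ belongs to more than $D^{j-1}$ of its members but not to all of them. The lower child consists of the members that omit $a$, and the upper child of those that contain $a$. Order the leaves so that lower children precede upper children. The leaves partition $\mathcal B$, and the tree has three properties.

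(a) In a leaf $\mathcal L$, each index outside $\bigcap_{I\in\mathcal L}I$ belongs to at most $D^{j-1}$ members.

(b) The union of the leaves after a given leaf is a disjoint union of at most $D$ nodes. These are the upper children not taken on the path to that leaf, and each has more than $D^{j-1}$ members.

(c) If the leaf of $J$ precedes all leaves of a node $\mathcal C$, then some index outside $J$ belongs to every member of $\mathcal C$. One can take the index used at their last common ancestor.

**Step 2: one leaf.** Let $\mathcal L$ be a leaf, and let $K$ be the intersection of its members. Then
$$E_KN_{\mathcal L}=E_K\sum_{I\in\mathcal L}g_I\le1,$$
so $E(E_KN_{\mathcal L})^q\le\mu(\mathcal L)$. By (a), for each $a\notin K$ the $q$-th moment of the subsum through $a$ is at most $\kappa_{j-1}^{q-1}\mu(\mathcal L)$. Lemma A.3, with $n\le e^L$ and $|\Lambda|\le e^{2bL}$, gives
$$EN_{\mathcal L}^q\le\big(R\kappa_{j-1}/q^2\big)^{q-1}\mu(\mathcal L). \tag{B.2}$$

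We now expand $EN^q$ as the sum of $E(h_{I_1}\cdots h_{I_q})$ over $q$-tuples from $\mathcal B$.

**Step 3: tuples with two entries in one leaf.** Their contribution is at most $q^2\sum_{\mathcal L}E(N_{\mathcal L}^2N^{q-2})$. Apply Hölder's inequality on pairs $(\mathcal L,\omega)$, with the measure $N_{\mathcal L}\,dP$. Together with (B.2), it bounds this contribution by
$$q^2\Big(\sum_{\mathcal L}EN_{\mathcal L}^q\Big)^{\frac1{q-1}}\big(EN^q\big)^{\frac{q-2}{q-1}}\le R\,\kappa_{j-1}\,x^{q-2}\mu. \tag{B.3}$$

**Step 4: the other tuples.** In each remaining tuple, one entry lies in a later leaf than all the others. At the cost of a factor $q$, we may put it last. Fix the other entries $J_1,\dots,J_{q-1}$, and put
$$S=\bigcup_sJ_s,\qquad H=\prod_sh_{J_s}.$$
Then $H$ is a function of $X_S$ with values in $[0,1]$. By (b), the possible last entries fill at most $D$ disjoint nodes.

Let $\mathcal C$ be one of these nodes. By (c) and Lemma A.2, each class $\{I\cup J_s^c:I\in\mathcal C\}$ has breadth at most $b-1$. There are $q-1=k^2$ such classes, and
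$$\bigcap_s(I\cup J_s^c)=I\cup S^c .$$
Thus $(*)$ applies to $W=\sum_{I\in\mathcal C}E_{I\cup S^c}\,g_I$. By (2.1), $E_SW=E_SN_{\mathcal C}$. Therefore
$$E(HN_{\mathcal C})=E(HW)\le T\,EH+E(W-T)_+\le T\,EH+k^2e^{-k^3L}\mu(\mathcal C).$$

Sum over the nodes, and then over the at most $e^{k^2L}$ choices of $J_1,\dots,J_{q-1}$. We have $k^2e^{(k^2-k^3)L}\le1$, and Hölder's inequality gives $EN^{q-1}\le x^{q-2}\mu$. The contribution of these tuples is therefore at most
$$q\big(DT\,EN^{q-1}+\mu\big)\le2qDT\,x^{q-2}\mu. \tag{B.4}$$
Adding (B.3) and (B.4), and dividing by $x^{q-2}\mu$, proves (B.1).

**Step 5: iteration.** Since $R\ge2$, inequality (B.1) gives
$$\kappa_k\le R^k(1+2qDT)\le R^kq^2DT .$$
Because $5\le q\le e^k$ and $L\ge k^3$,
$$\log R\le7k+(2b+3)\frac L{k^2}\le(2b+10)\frac L{k^2},\qquad \log q^2\le2k\le\frac Lk .$$
Hence
$$\log\kappa_k\le(c_{b-1}+2b+12)\frac Lk=(c_b-1)\frac Lk .$$
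Finally, $|\mathcal A|\le D^k$. With $t=e^{c_bL/k}$, we obtain
$$E(N_{\mathcal A}-t)_+\le t^{-(q-1)}EN_{\mathcal A}^q\le(\kappa_k/t)^{k^2}Eg\le e^{-kL}Eg .$$
This completes the induction. ∎

### B.5. Proof of Theorem 4.2 and Corollary 4.1

Suppose that $\mathcal A$ has $n$ members and property $(T,\varepsilon)$. Let $\lambda>0$, and first assume that $0\le Y\le\lambda/(2\varepsilon)$.

Partition $B=\{M_{\mathcal A}Y>\lambda\}$ into events $B_I$ on which $E_IY>\lambda$. Put $N=\sum_IE_I\mathbf 1_{B_I}$. Then
$$\lambda P(B)\le E(YN)\le T\,EY+\frac{\lambda}{2\varepsilon}\,\varepsilon P(B),$$
so $P(B)\le2T\,EY/\lambda$.

For general $Y\ge0$, split $Y$ at the levels $\lambda$ and $\lambda/(2\varepsilon)$, and apply a union bound to the top part. This gives
$$P(M_{\mathcal A}Y>3\lambda)\le\frac{2T}{\lambda}E\big(Y\mathbf 1_{\{Y>\lambda\}}\big)+\frac n\lambda E\big(Y\mathbf 1_{\{2\varepsilon Y>\lambda\}}\big).$$
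Multiply by $p\lambda^{p-1}$ and integrate over $\lambda$:
$$\|M_{\mathcal A}Y\|_p^p\le\frac{3^pp}{p-1}\big(2T+n(2\varepsilon)^{p-1}\big)\|Y\|_p^p .$$
The same bound holds for signed $Y$, since $M_{\mathcal A}Y\le M_{\mathcal A}|Y|$.

Take $L=\log n$ and $k=\lfloor L^{3^{-b}}\rfloor$. When $n$ is large in terms of $b$ and $p$, we have $k\ge\max(2,1/(p-1))$. Theorem 4.1 then allows
$$\varepsilon=n^{-k},\qquad T=e^{c_bL/k}\le\exp\big(2c_bL^{1-3^{-b}}\big),$$
and $n\varepsilon^{p-1}\le1$. Comment 2.1 covers the remaining values of $n$. This proves Theorem 4.2, and hence part 2 of Corollary 4.1.

For part 1, apply Theorem 3.1 and Comment 2.1 to the members of a leave-one-out pattern of size $n$. ∎

### B.6. Proof of Theorem 5.1 and Corollary 5.1

Let $b(\mathcal A)\le b$, and let $Y$ be a function of $X_J$ with $|J|\le m$. Then $E_IY=E_{I\cup J^c}Y$. The class $\{I\cup J^c:I\in\mathcal A\}$ has breadth at most $b$, and by Lemma A.2 it has at most $(m+1)^b$ members. Theorem 4.2 gives
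$$\|M_{\mathcal A}Y\|_2\le m^{o(1)}\|Y\|_2. \tag{B.5}$$

Under the assumptions of statement 2, $\|Y_m\|_2=O(m^{-\varepsilon/2})$. So (B.5) shows that statement 1 implies statement 2.

If the breadth is infinite, take $Y_m=\mathbf 1_{B_d}$ from Theorem 3.1, where $d=\lfloor\log_2m\rfloor$ and $m\ge2$. Then $EY_m\le2/m$ and $M_{\mathcal A}Y_m\ge\frac12$, so statement 2 fails.

For the corollary, put $\Delta_j=E_{[2^{j+1}]}Y-E_{[2^j]}Y$. By (B.5), $\sum_j\|M_{\mathcal A}\Delta_j\|_2<\infty$. Therefore
$$\sup_{I\in\mathcal A}\big|E_IY-E_{I\cap[2^d]}Y\big|\le\sum_{j\ge d}M_{\mathcal A}\Delta_j\to0\quad\text{a.e.}$$
∎

### B.7. Proof of Corollary 5.2

Let $u=P(\bigcup_sQ_s)$. The Cauchy–Schwarz inequality gives $\Gamma\le u$.

For the other bound, let $g_s$ be the indicator of $Q_s\setminus\bigcup_{t<s}Q_t$. Since $Q_s$ is an atom of $\sigma(X_{I_s})$, we have $E_{I_s}g_s=w_s\mathbf 1_{Q_s}$ for a number $w_s\ge0$. Put $N=\sum_sw_s\mathbf 1_{Q_s}$. Then $EN=u$, and
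$$EN^2=\sum_sE(g_sE_{I_s}N)\le\sqrt u\,\|M_{\mathcal A}N\|_2\le C_2(\mathcal A)\sqrt u\,\|N\|_2 .$$
Thus $\Gamma\ge(EN)^2/EN^2\ge u/C_2(\mathcal A)^2$. The last assertion follows from Theorem 4.2. ∎
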